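# On the undecidability of stationarity for multivariate ARCH processes with non-Gaussian innovations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strict stationarity is studied for first-order multivariate ARCH processes in the BEKK parametrization, defined with the symmetric square root. The innovations have i.i.d. components with a fixed standardized law $F$ whose density is bounded, continuous and positive. For Gaussian $F$, stationarity is governed by a Lyapunov exponent that can be computed to any accuracy. We prove that for every other such $F$, no algorithm decides from rational coefficient matrices, of arbitrary number and dimension, whether a stationary solution exists. This remains true if the process is known to be either geometrically ergodic or explosive, and to keep its type when the coefficients are rescaled over a fixed interval depending only on $F$. Within this class of laws, a computable homogeneous stationarity criterion therefore exists if and only if $F$ is Gaussian.

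*AMS 2020 subject classifications:* 60G10, 60J05, 62M10, 03D35.

*Keywords and phrases:* Multivariate ARCH, strict stationarity, geometric ergodicity, Lyapunov exponent, fluid limit, undecidability.

## 1 Introduction

This paper asks for which innovation laws the stationarity region of a multivariate ARCH model can be determined. We work with the BEKK-ARCH process of Engle and Kroner (1995), with identity intercept:

$$X_t=H_t^{1/2}Z_t,\qquad H_t=I_d+\sum_{i=1}^lA_iX_{t-1}X_{t-1}^\top A_i^\top,\qquad t\in\mathbb N.\tag{1.1}$$

Here $\mathbf A=(A_1,\dots,A_l)$ is a tuple of real $d\times d$ matrices, $H_t^{1/2}$ is the symmetric positive definite root, and $(Z_t)$ is i.i.d. and independent of $X_0$. The following is assumed throughout.

**Condition F.** The components of $Z_t$ are i.i.d. with law $F$. This law has mean zero, variance one, and a bounded, continuous, strictly positive density.

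For $d=1$ the answer is known for all such $F$. Nelson (1990) showed that a stationary solution exists exactly when $\mathbb E\log(Z_1^2\sum_iA_i^2)<0$, and Bougerol and Picard (1992a) treated all univariate GARCH models. For general $d$ and Gaussian $F$, Pedersen and Wintenberger (2018) observed that (1.1) has the transition kernel of the stochastic recurrence equation (SRE)

$$X_t=M_tX_{t-1}+Q_t,\qquad M_t=\sum_{i=1}^lm_{it}A_i,\tag{1.2}$$

with independent standard normal $m_{it}$ and $Q_t$. They deduced geometric ergodicity when the top Lyapunov exponent of $(M_t)$ is negative. For $l=1$ this means that the spectral radius of $A_1$ is below $1.887\ldots$ The same representation underlies the results on BEKK tails of Matsui and Pedersen (2022) and Mentemeier and Wintenberger (2022).

Independent non-Gaussian components arise, for instance, in structural volatility models (Hafner et al., 2022). For general innovations, Boussama et al. (2011) proved geometric ergodicity in the region of finite variance. Their Remark 2.5(ii) leaves the infinite-variance region open and names the search for a drift function as the obstacle.

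We show that the obstacle is intrinsic. For **every fixed non-Gaussian $F$** satisfying Condition F, the halting problem reduces to the existence of a stationary solution of (1.1), with $d$ and $l$ part of the input. The critical scale of the coefficients cannot even be approximated within a certain fixed factor.

The mechanism is as follows. For a large vector $w$, the vector $(I+ww^\top)^{1/2}Z$ is close to $w$ times the scalar $w^\top Z/|w|$. The logarithmic mean of this scalar is free of the direction of $w$, in all dimensions, only in the Gaussian case. Otherwise we can let the currently largest component of the process prescribe the growth rates of all components. The succession of largest components can then carry out a computation.

Undecidability of stability is known for piecewise affine systems (Blondel et al., 2001), constrained random walks (Gamarnik, 2002) and deterministic queueing networks (Gamarnik and Katz, 2009). The closest result we know is that of Baeumer and Kresin (2026) for signed Hawkes processes. In (1.1) the noise cannot be designed, and every open set can be reached in one step. Noise of this kind can restore computability on compact state spaces (Braverman et al., 2012). Our construction must therefore withstand the noise when the computation is infinite, and must return from every state, including meaningless ones, when it halts.

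Section 2 states the main theorem and treats the Gaussian case. Section 3 constructs BEKK-ARCH processes governed by a given matrix, and Section 4 encodes a computation in that matrix. Section 5 discusses what remains open. The probabilistic results quoted in the proofs are stated in the appendix.

Notation: $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the Frobenius norm, and $e_i$ a coordinate vector. The letters $C,b,\delta$ denote positive constants that may change between occurrences. They never depend on time or on the initial state.

## 2 Stationarity criteria for the BEKK-ARCH model

### 2.1 The role of the innovation law

Let $Z$ be a vector of any length with i.i.d. components of law $F$. For a unit vector $u$ put $\psi(u)=\mathbb E\log|u^\top Z|$. Let $\psi_-$ and $\psi_+$ be the infimum and supremum of $\psi$ over unit vectors of all dimensions, and set

$$c_F=\exp(\psi_+-\psi_-).$$

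**Lemma 2.1.** *(i) The function $\psi$ is continuous on each sphere. Uniformly over matrices $U$ with $\|U\|=1$,*

$$\mathbb E|UZ|^{-1/2}\le C,\qquad \mathbb E\log|UZ|\ge\psi_->-\infty.$$

*(ii) We have $c_F=1$ if and only if $F$ is Gaussian.*

*Proof.* By (A1), the variables $u^\top Z$ have uniformly bounded densities. They also have variance one, so $\log|u^\top Z|$ is uniformly integrable. This proves (i) for row vectors. In general $|UZ|^2$ is a convex combination of variables $(u^\top Z)^2$, and Jensen's inequality applies.

For (ii), Gaussian $F$ clearly makes $\psi$ constant. Conversely, suppose $\psi$ is constant. Let $W=(Z_1-Z_2)/\sqrt2$, where $Z_1,Z_2$ are two components of $Z$, and let $\varphi$ be its characteristic function. Take $u$ proportional to $(s/\sqrt2,-s/\sqrt2,k^{-1/2},\dots,k^{-1/2})$, with $k$ equal entries, and let $k\to\infty$. The central limit theorem gives

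$$\mathbb E\log|sW+N|=\mathbb E\log|sN'+N|,\qquad s>0,$$

where $N,N'$ are standard normal and $W,N,N'$ are independent. Use the identity

$$\tfrac12\log(\epsilon^2+x^2)=\log\epsilon+\int_0^\infty(1-\cos tx)e^{-\epsilon t}\,\frac{dt}t$$

for both variables, subtract the expectations, and let $\epsilon\downarrow0$. With $v=s^2t^2$ we obtain

$$\int_0^\infty\frac{\varphi(\sqrt v)-e^{-v/2}}v\,e^{-v/(2s^2)}\,dv=0,\qquad s>0.$$

The fraction is bounded and continuous, so it vanishes by uniqueness of Laplace transforms. Thus $W$ is Gaussian, and so is $F$ by Cramér's decomposition theorem. ∎

### 2.2 Non-Gaussian innovations

By a stationary solution we mean an invariant probability of the Markov chain (1.1). We call $\mathbf A$ *stable* if the chain is geometrically ergodic and its stationary law has a finite moment of some positive order. We call $\mathbf A$ *explosive* if, from every initial value, $\liminf_t t^{-1}\log|X_t|>0$ with positive probability. An explosive chain has no stationary solution, by the Poincaré recurrence theorem.

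A *counter machine* is a finite program acting on two nonnegative integer counters, initially zero, by increments, decrements and tests for zero. Whether it halts is undecidable (Minsky, 1967).

**Theorem 2.2.** *Let $F$ be a non-Gaussian law satisfying Condition F, and fix $c_0\in(1,c_F)$. There is an algorithm that turns any counter machine $\mathcal M$ into integers $d,l$ and a tuple $\mathbf A$ of $l$ rational $d\times d$ matrices such that:*

*(i) if $\mathcal M$ halts, then $c\mathbf A$ is stable for every $c\in[1,c_0]$;*

*(ii) if $\mathcal M$ does not halt, then $c\mathbf A$ is explosive for every $c\in[1,c_0]$.*

*In particular, for this $F$, both the existence of a stationary solution of (1.1) and geometric ergodicity are undecidable.*

The theorem follows from Propositions 3.4, 3.5 and 4.3. The algorithm depends on $F$ and $c_0$ only through finitely many rational numbers, so $F$ need not be computable.

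**Example 2.3 (Student and Laplace components).** The theorem covers independent standardized Student components with more than two degrees of freedom. It also covers Laplace components, for which $\psi(e_1)=-\gamma_E-\frac12\log2$, with $\gamma_E$ Euler's constant. The central limit theorem gives $\psi_+\ge-\frac12(\gamma_E+\log2)$. In the Laplace case, therefore, $c_F\ge e^{\gamma_E/2}>1.33$. □

**Remark 2.4.** Some upper bound on $c_0$ is necessary. Let $r_2^2$ be the spectral radius of $Q\mapsto\sum_iA_i^\top QA_i$ on symmetric matrices. If $r_2<1$, then $\mathbf A$ is stable (Boussama et al., 2011, Theorem 2.4).

If $r_2>e^{-\psi_-}$, then $\mathbf A$ is explosive. Indeed, the map preserves the positive semidefinite cone, so it has an eigenvector $Q$ in that cone with eigenvalue $r_2^2$. For $W_t=X_t^\top QX_t$ we get $\operatorname{tr}(QH_t)\ge r_2^2W_{t-1}$. By Lemma 2.1, $\log(W_t/\operatorname{tr}(QH_t))$ has conditional mean at least $2\psi_-$ and bounded conditional variance. The martingale law of large numbers gives the claim.

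Hence $r_2$ separates the two cases of Theorem 2.2 once $c_0>e^{-\psi_-}$.

### 2.3 Gaussian innovations

For $M_t$ as in (1.2), put $\Pi_n=M_n\cdots M_1$, $a_n=\mathbb E\log\|\Pi_n\|$ and $\gamma(\mathbf A)=\inf_na_n/n$. When $F$ is Gaussian, a stationary solution exists if and only if $\gamma(\mathbf A)<0$; see (A2).

**Proposition 2.5.** *There is an algorithm that computes $e^{\gamma(\mathbf A)}$ to any prescribed accuracy from a rational tuple $\mathbf A$.*

*Proof.* Tarski's decision procedure finds a real algebraic basis in which the $A_i$ are block triangular with irreducible diagonal blocks. By (A3) it suffices to treat one nonzero irreducible tuple. Then $\sum_iA_i\mathbb R^d=\mathbb R^d$, so $\Pi_n$ is a nonzero polynomial in the $m_{it}$.

Apply Lemma 2.1(i), for Gaussian $F$, to one factor at a time. For fixed matrices $U,V$ this gives the first bound below. Together with the Efron–Stein inequality it gives the second:

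$$\mathbb E\log\|U\Pi_kV\|\ge\tfrac12\log\mathbb E\|U\Pi_kV\|^2+k\psi_-,\qquad \operatorname{Var}\log\|\Pi_n\|\le Cn.\tag{2.1}$$

By irreducibility, the products of fewer than $d$ of the $A_i$, including the empty product, send any nonzero vector to a spanning set. Compactness then gives

$$\max_{0\le k<d}\mathbb E\|U\Pi_kV\|^2\ge\delta\|U\|^2\|V\|^2,$$

and Tarski's procedure finds such a $\delta>0$. With independent copies $\Pi_n',\Pi_n''$, subadditivity and (2.1) yield

$$2a_n-C\le\mathbb E\max_{k<d}\log\|\Pi_n'\Pi_k\Pi_n''\|\le a_{2n}+C\sqrt n.$$

Summing along $n,2n,4n,\dots$, we obtain $a_n/n-Cn^{-1/2}\le\gamma\le a_n/n$ with a computable $C$. Finally, $a_n$ can be computed by numerical integration, since (2.1) and Jensen's inequality bound the error made by truncating the logarithm. ∎

Call a function $r\ge0$ on rational tuples a *homogeneous criterion* for $F$ if $r(c\mathbf A)=c\,r(\mathbf A)$ for rational $c>0$, a stationary solution exists when $r<1$, and none exists when $r>1$. Nothing is required when $r=1$. The conditions of Nelson and of Pedersen and Wintenberger have this form.

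**Corollary 2.6.** *Under Condition F, a homogeneous criterion that is computable to any prescribed accuracy, for all $d$ and $l$, exists if and only if $F$ is Gaussian.*

*Proof.* For Gaussian $F$ take $r=e^\gamma$. Otherwise apply Theorem 2.2 with rational $c_0$. Any homogeneous criterion has $r(\mathbf A)\le1/c_0$ if $\mathcal M$ halts and $r(\mathbf A)\ge1$ if it does not. ∎

## 3 BEKK-ARCH processes driven by their largest component

From now on $F$ and $c_0$ are as in Theorem 2.2.

### 3.1 Construction

**Definition 3.1.** Let $\mathcal I$ be a finite set partitioned into at least two *classes*. Some one-element classes are designated as *guards*, and the other indices are called *workers*. A rational matrix $G=(G_{ij})_{i,j\in\mathcal I}$ is a *switching matrix* if:

- **(G1)** its diagonal is zero, and columns in the same class are equal;
- **(G2)** $G_{ij}+G_{ji}>0$ whenever $i$ and $j$ lie in different classes;
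- **(G3)** $G_{ik}>0$ whenever $k$ is a guard and $i\ne k$.

By (G1), $G_{ij}=0$ within a class. We build a process in which, on a logarithmic scale, component $i$ falls behind at a rate proportional to $G_{ij}$ while $j$ is the largest.

Rational points are dense in every sphere. Hence we can fix unit vectors $u_0,u_1\in\mathbb Q^{k_0}$ with $\psi_*:=\psi(u_1)-\psi(u_0)>\log c_0$. Fix also rational numbers $a_0>0$ and $\epsilon_0\in(0,1/3)$ such that

$$\log a+\psi(u_0)+\epsilon_0\psi_*<0<\log a+\psi(u_0)+(1-2\epsilon_0)\psi_*,\qquad a\in[a_0,c_0a_0].\tag{3.1}$$

These choices depend only on $F$ and $c_0$.

Given $G$, let $\pi_j=1-\epsilon_0$ for workers and $\pi_j=\epsilon_0$ for guards, and put

$$\pi_{ij}=\pi_j-\epsilon_0G_{ij}\big/\max_{i',j'}|G_{i'j'}|\in[0,1].$$

Let $\tau$ be a common denominator of these numbers. For $1\le r\le\tau$, let $u_{rij}=u_1$ if $r\le\tau\pi_{ij}$, and $u_{rij}=u_0$ otherwise. Define isometries

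$$U_{ri}:\mathbb R^{\mathcal I}\to(\mathbb R^{k_0})^{\mathcal I},\qquad U_{ri}\xi=(\xi_ju_{rij})_{j\in\mathcal I}.$$

A state $x$ consists of blocks $x^{ri}\in(\mathbb R^{k_0})^{\mathcal I}$, one for each pair $(r,i)$, with $r$ read modulo $\tau$. Put $R_rx=(\langle U_{ri}e_i,x^{ri}\rangle)_{i\in\mathcal I}$. Let $A_{ri}x$ have block $(r,i)$ equal to $a_0U_{ri}R_{r-1}x$ and all other blocks zero. This defines a rational tuple $\mathbf A(G)$, with $l=\tau|\mathcal I|$ and $d=\tau k_0|\mathcal I|^2$.

Fix $c\in[1,c_0]$, put $a=ca_0$, and consider (1.1) with coefficients $c\mathbf A(G)$. The matrix $H_t$ is block diagonal, with blocks $I+ww^\top$, and

$$(I+ww^\top)^{1/2}=I+\frac{ww^\top}{1+\sqrt{1+|w|^2}}.$$

Thus $\xi=R_{r-1}X_{t-1}$ is updated to $\xi'=R_rX_t$ by

$$\xi_i'=\zeta_{ii}+a\beta\,\xi_i\sum_j\theta_j\zeta_{ij},\qquad\theta=\frac\xi{|\xi|},\qquad\beta=\frac{a|\xi|}{1+\sqrt{1+a^2|\xi|^2}},\tag{3.2}$$

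where the second term is zero if $\xi=0$. The variables $\zeta_{ij}=\langle U_{ri}e_j,Z_t^{ri}\rangle$ are independent, and $\zeta_{ij}$ has the law of $u_{rij}^\top Z$.

The $\tau$ sequences $(R_{r+t}X_t)_{t\ge0}$ use disjoint innovations, so they are independent given $X_0$. We study the *reduced chain* $\xi(t)=R_\tau X_{\tau t}$, one step of which consists of $\tau$ updates. Like $(X_t)$, it has a positive transition density that is bounded below on compact sets. Hence it is irreducible and aperiodic, and compact sets are small.

### 3.2 Drift of the log-volatilities

Put $y_i=\frac12\log(1+a^2\xi_i^2)$ and $Y=\max_iy_i$. Let the *leader* $J$ be an index attaining the maximum, and set

$$\omega=\max_{i\ne J}e^{-(Y-y_i)/4}.$$

Thus $\omega$ is small unless there is nearly a tie for the lead. Define $V_{ij}=\tau(\log a+\psi(u_0)+\pi_{ij}\psi_*)$. By (3.1), the columns of $V$ are strictly positive for workers and strictly negative for guards. Moreover

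$$V_{jj}-V_{ij}=\sigma G_{ij}\quad\text{for a constant }\sigma>0.\tag{3.3}$$

Write $\Delta$ for the increment over one step of the reduced chain.

**Lemma 3.2.** *Uniformly in the initial state:*

*(a) $\mathbb Ee^{|\Delta y_i|/2}\le C$;*

*(b) $|\mathbb E\Delta y_i-V_{iJ}|\le C(\omega+e^{-y_i/4})$ and $|\mathbb E\Delta Y-V_{JJ}|\le C\omega$;*

*(c) for some constant $y_*$, we have $\mathbb E\Delta(y_i\vee y_*)\ge\delta-C\omega$ whenever $J$ is a worker.*

*Proof.* In a single update, $\xi_i'=e^{y_i}\eta_i$, where $\eta_i=\sum_jv_j\zeta_{ij}$ and $v=e^{-y_i}(e_i+a\beta\xi_i\theta)$. The conditional variance of $\xi_i'$ is $1+a^2\xi_i^2$, so $|v|=1$. We have

$$y_i'-y_i=\tfrac12\log(e^{-2y_i}+a^2\eta_i^2).\tag{3.4}$$

This lies between $\log|a\eta_i|$ and $\frac12\log(1+a^2\eta_i^2)$. Lemma 2.1 gives (a) for one update, and hence for up to $\tau$ updates.

For (b), keep $J$ equal to the initial leader. Let $\varrho_r$ be the value of $e^{-y_i}+\max_{k\ne J}e^{y_k-y_J}$ before update $r$. Since all $y_k\ge0$, also $e^{-y_J}\le\varrho_r$. The formulas for $v$, $\theta$ and $\beta$ then show that $v$ is within $C\varrho_r$ of $e_J$ or $-e_J$. For $s,s'>0$,

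$$|\log s-\log s'|\le4|s-s'|^{1/4}\big(s^{-1/4}+s'^{-1/4}\big).$$

By Cauchy–Schwarz and Lemma 2.1, the conditional mean of (3.4) therefore differs from $\log a+\psi(u_{riJ})$ by at most $C\varrho_r^{1/4}$. By (a), $\mathbb E\varrho_r^{1/4}\le C\varrho_1^{1/4}$. Summing over $r$ proves the first bound. The second follows from it, from (a), and from

$$0\le\Delta Y-\Delta y_J\le\big(2\max_k|\Delta y_k|+4\log\omega\big)_+\le4\omega\,e^{\max_k|\Delta y_k|/2}.$$

For (c), choose $y_*$ so large that (b) gives the claim when $y_i\ge y_*$. When $y_i<y_*$, the increment is at least $(\log|a\eta_i|-y_*)_+$, with $\eta_i$ taken from the last update. The mean of this variable is a positive continuous function of the unit vector $v$, so it is bounded below. ∎

By (a) and Bernstein's inequality, the martingale part $M$ of each of $y_i$, $Y$ and $y_i\vee y_*$ satisfies

$$\mathbb P\Big(\max_{t\le W}|M(t)|>x\Big)\le2\exp\{-b\min(x^2/W,x)\}.\tag{3.5}$$

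### 3.3 Ties are rare

Lemma 3.2 gives no useful information on the drift near a tie, where it depends on $F$ in an unknown way. Condition (G2) ensures that such states can be neglected.

**Lemma 3.3.** *For every $\epsilon>0$ there are $R,b,C>0$ such that, for all initial states and all $W\ge1$,*

$$\mathbb P\Big(\sum_{t<W}\omega_t\mathbf 1\{Y_t\ge R\}>\epsilon W\Big)\le Ce^{-bW}.$$

The proof uses the chain of directions at infinity, as in Cline and Pu (2004). It examines invariant measures on faces, as is done in stochastic persistence theory (Benaïm and Schreiber, 2019).

*Proof.* Consider the chain on the unit sphere of $\mathbb R^{\mathcal I}$ in which one step consists of $\tau$ updates $\theta\mapsto(\theta_i\sum_j\theta_j\zeta_{ij})_i$, each followed by normalization. It is Feller and almost surely preserves the support of $\theta$. For $i$ in the support put $\Gamma_i=\log(\max_j|\theta_j|/|\theta_i|)$. Let $J$ maximize $|\theta_j|$, and put $\omega=\max_{i\ne J}|\theta_i/\theta_J|^{1/4}$, a continuous function of $\theta$. The proof of Lemma 3.2, with $v=\theta$, gives

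$$\mathbb Ee^{|\Delta\Gamma_i|/4}\le C,\qquad|\mathbb E\Delta\Gamma_i-\sigma G_{iJ}|\le C\omega.\tag{3.6}$$

Limits of averaged occupation measures of a Feller chain on a compact space are invariant. This has the following consequence.

(∗) Suppose all invariant probabilities on a closed invariant set are carried by the points $\pm e_i$. Then for each $\epsilon>0$ there is $T$ such that $\mathbb E_\theta\sum_{t<T}\omega_t<\epsilon T$ for all $\theta$ in a neighborhood of that set.

We claim that the hypothesis of (∗) holds for the whole sphere. Otherwise choose a minimal $S\subset\mathcal I$, with $|S|\ge2$, such that some invariant probability $\mu$ charges the face $\{\operatorname{supp}\theta=S\}$. By conditioning, assume that $\mu$ is carried by this face. The multipliers in an update are conditionally independent with positive densities, so $\mu$ charges every nonempty open subset of the face. By minimality, (∗) applies to the boundary of the face.

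*Case 1: $S$ lies in one class.* For distinct $i,j\in S$, the two multipliers in each update are conditionally i.i.d. Hence $L_t=\log|\theta_i(t)/\theta_j(t)|$ has integrable, conditionally centered, nondegenerate increments. Under $\mu$, strict convexity gives

$$\mathbb E\Big[\sqrt{1+L_1^2}-\sqrt{1+L_0^2}\Big]>0.$$

This is impossible, because an integrable difference of identically distributed variables has mean zero.

*Case 2: $S$ meets several classes.* We find a finite family of convex combinations $\Psi=\sum_i\lambda_i\Gamma_i$ with two properties. They can all be made arbitrarily large at once, and whenever they are all positive, each satisfies $(\lambda^\top G)_J>0$.

Suppose some class $\mathcal C$ meeting $S$ has $G_{ij}>0$ for all $i\in S\cap\mathcal C$ and $j\in S\setminus\mathcal C$. Then take the family $\{\Gamma_i:i\in S\cap\mathcal C\}$.

Otherwise choose, in each class meeting $S$, a representative $i\in S$ with $G_{ij}\le0$ for some $j\in S$ in another class. By (G1), we may take $j$ to be a representative too. The minimax theorem for the antisymmetric matrix $G-G^\top$ gives a probability vector $\lambda$ on the representatives with $(\lambda^\top(G-G^\top))_j\ge0$ for each representative $j$. Thus

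$$2(\lambda^\top G)_j\ge\sum_i\lambda_i(G_{ij}+G_{ji}),$$

and the right side is positive unless $\lambda=e_j$. If $\lambda=e_i$, this gives $G_{ij}>0$ for all other representatives $j$, contrary to the choice of $i$. Hence $(\lambda^\top G)_j>0$ for all $j\in S$, and the single function $\sum_i\lambda_i\Gamma_i$ will do.

When all members of the family are large, $\theta$ is near the boundary of the face. Moreover, they all remain positive during any fixed number of steps with probability close to one. By (∗) and (3.6), there are therefore $T$ and $x_0$ such that $\mathbb E[\Psi_T-\Psi_0]\ge\delta$ for each member, whenever all members start above $x_0$. For small $\kappa>0$, the exponential moments in (3.6) then give $\mathbb Ee^{-\kappa(\Psi_T-\Psi_0)}<1$. Put

$$\Phi=\min\Big(1,\sum_\Psi e^{-\kappa(\Psi-x_0)}\Big).$$

We have $\mathbb E_\theta\Phi(\theta_T)\le\Phi(\theta)$ on the face, with strict inequality on the nonempty open set $\{\Phi<1\}$. This contradicts the invariance of $\mu$ and proves the claim.

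Finally, let $|\xi|\to\infty$ with $\xi/|\xi|\to\theta$. By (3.2), the directions of the reduced chain, and its variables $\omega_t$, converge over any finite horizon to those of the chain on the sphere. By (∗) and compactness there is $T$ such that $\mathbb E_\xi\sum_{t<T}\omega_t\le\epsilon T/2$ outside a compact set. For $R$ large enough, it follows that

$$\mathbb E_\xi\sum_{t<T}\omega_t\mathbf 1\{Y_t\ge R\}\le\epsilon T/2\qquad\text{for every }\xi.$$

Apply Azuma's inequality to consecutive blocks of length $T$. ∎

### 3.4 Geometric ergodicity

If $p_j$ is the time for which $j$ has led, then (3.3) suggests that the gaps $Y-y_i$ move like $\sigma Gp$. This is a continuous-time form of fictitious play (Brown, 1951). The next condition says that the workers cannot keep the lead forever.

**Condition S.** There is no componentwise nondecreasing $p:[0,\infty)\to\mathbb R_+^{\mathcal I}$, with $\sum_ip_i(s)=s$ and with all guard coordinates zero, such that $Gp\ge0$ and each $p_i$ increases only when $(Gp)_i=0$.

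**Proposition 3.4.** *If the switching matrix $G$ satisfies Condition S, then $c\mathbf A(G)$ is stable for every $c\in[1,c_0]$.*

*Proof.* We use fluid limits in the manner of Dai (1995).

*Step 1: a uniform time bound.* Consider paths as in Condition S on a finite interval $[0,s_0]$, with $Gp$ replaced by $g+\sigma Gp$ for some $g\in[0,1]^{\mathcal I}$. Their lengths $s_0$ are bounded by a constant $L_1$. Otherwise we could rescale time and space by $\sqrt{s_0}$ and let $s_0\to\infty$, and the Arzelà–Ascoli theorem would produce a path excluded by Condition S.

*Step 2: the maximum is halved.* Let $Y_0=N$ and $W=\lceil LN\rceil$, where $L>L_1+1$ is chosen below. Let $\mathcal E$ be the event that the martingales in (3.5) stay within $\epsilon N$ up to time $W$, and that the sum in Lemma 3.3 is at most $\epsilon W$. Then $\mathbb P(\mathcal E^c)\le Ce^{-bN}$. We claim that, for some $\epsilon>0$ and all large $N$, the event $\mathcal E$ forces $\min_{t\le W}Y_t\le N/2$.

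If not, take sample paths violating this with $\epsilon\to0$, $N\to\infty$ and $N\ge2R(\epsilon)$. Rescale $y$, $Y$, the occupation times of the leaders, and time by $N$. Along a subsequence we obtain Lipschitz limits $\bar y$, $\bar Y=\max_i\bar y_i\ge1/2$ and $p$ on $[0,L]$. Each $p_i$ increases only when $\bar y_i=\bar Y$. By Lemma 3.2(b), almost everywhere,

$$\dot{\bar Y}=\sum_jV_{jj}\dot p_j,\qquad\dot{\bar y}_i=(V\dot p)_i\ \text{ on }\{\bar y_i>0\}.\tag{3.7}$$

Let $s_0$ be the last time at which all guard coordinates of $p$ vanish. By Lemma 3.2(c), every $\bar y_i$ is positive on $(0,s_0]$. On $[0,s_0]$ the gaps $\bar Y-\bar y_i$ therefore have the form $g+\sigma Gp$, so $s_0\le L_1$.

Choose $s_1\in(s_0,s_0+1)$ at which all derivatives exist, (3.7) holds, and $\dot p_k>0$ for some guard $k$. A gap that vanishes at $s_1$ has derivative zero there. Thus $(G\dot p)_i=0$ for every $i$ with $\bar y_i=\bar Y$, and in particular $\dot p^\top G\dot p=0$. By (G1) and (G2), $\dot p=e_k$. By (G3), $k$ is then the only leader at $s_1$.

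It remains the only leader. Indeed, just before a first later tie with some $i$, we would have $\bar y_i>0$, and the gap of $i$ would be increasing at rate $\sigma G_{ik}$. Thus $\dot{\bar Y}=V_{kk}<0$ on $[s_1,L]$. Since $\bar Y(s_1)\le1+C(L_1+1)$, this contradicts $\bar Y\ge1/2$ if $L$ is large enough.

*Step 3: return times.* Let $\vartheta=W\wedge\inf\{t:Y_t\le N/2\}$. For small $\delta$, Lemma 3.2(a) gives $\mathbb Ee^{2\delta Y_t}\le e^{2\delta N+C\delta t}$, with $C$ independent of $\delta$. By Cauchy–Schwarz,

$$\mathbb Ee^{\delta Y_\vartheta}\le e^{\delta N/2}+Ce^{-bN/2+\delta N+C\delta W}\le2e^{\delta N/2}$$

for a fixed small $\delta$ and all large $N$. With $\kappa=e^{\delta/(4L)}$, it follows that $\mathbb E[\kappa^\vartheta e^{\delta Y_\vartheta}]\le e^{\delta N}$ for $N>N_0$, say. By iteration, the hitting time $\vartheta_0$ of the small set $\mathcal K=\{Y\le N_0\}$ satisfies $\mathbb E_\xi\kappa^{\vartheta_0}\le e^{\delta Y(\xi)}$.

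Apply (A4) to the function $\mathbb E_\xi\kappa^{\vartheta_0}$. The reduced chain converges geometrically in total variation to a law $\mu$, with prefactor $Ce^{\delta Y(\xi)}$. Decomposing $\mu$ into excursions from $\mathcal K$ and using Cauchy–Schwarz again, we get for small $s>0$

$$\int e^{sY}d\mu\le C\sum_t\kappa^{-t/2}e^{Cst}<\infty.$$

Each of the $\tau$ independent sequences in Section 3.1 runs as the reduced chain after fewer than $\tau$ updates. The conditional law of $X_{t+1}$ depends only on $(R_rX_t)_r$, and $|X_{t+1}|\le(1+a\max_r|R_rX_t|)|Z_{t+1}|$. Both conclusions therefore pass to $(X_t)$. ∎

### 3.5 Explosion

Let $p^N\in\mathbb R_+^{\mathcal I}$ have coordinate sum $N$. For a sequence of indices $J_0,\dots,J_{t_*}$, put

$$p(t)=p^N+\sum_{s<t}e_{J_s},\qquad E_t=(N+t)^{3/4}.$$

Call the sequence *admissible* if

$$\min_i(Gp(t))_i\ge-E_t\quad\text{and}\quad(Gp(t))_{J_t}\le E_t\qquad\text{for all }t\le t_*.$$

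Call a time $t\le t_*$ *critical* if at least two coordinates of $Gp(t)$ are at most $2E_t$.

**Condition E.** There are a constant $C_1$ and, for all large $N$, a vector $p^N$ with $\min_i(Gp^N)_i=0$, such that every admissible sequence has two properties. It consists of workers, and its critical times are covered by intervals $[t',t'+C_1E_{t'}]$ whose initial times $t'\le t_*$ satisfy $\sum E_{t'}\le C_1E_{t_*}$.

**Proposition 3.5.** *If the switching matrix $G$ satisfies Condition E, then $c\mathbf A(G)$ is explosive for every $c\in[1,c_0]$.*

*Proof.* Start the reduced chain at a state with $Y-y_i=\sigma(Gp^N)_i$ and all $y_i\ge N$. Let $J_t$ be its leaders, and fix a small $\epsilon>0$. By (3.5), Lemma 3.3 and a union bound, the following holds with probability tending to one as $N\to\infty$. For every $t'\ge0$, the martingale parts of $y_i$ and $Y$ at time $t'$ are at most $(N+t')^{2/3}$ in modulus, and

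$$\sum_{t'\le t\le t'+C_1E_{t'}}\omega_t\mathbf 1\{Y_t\ge R\}\le\epsilon E_{t'}.$$

On this event we show by induction that, for all $t$,

$$\Big|y_i(t)-y_i(0)-\sum_{s<t}V_{iJ_s}\Big|\le\frac\sigma2E_t,\qquad\Big|Y_t-Y_0-\sum_{s<t}V_{J_sJ_s}\Big|\le\frac\sigma2E_t.\tag{3.8}$$

Suppose this holds up to $t_*$. By (3.3), $|Y_t-y_i(t)-\sigma(Gp(t))_i|\le\sigma E_t$, so the sequence of leaders is admissible. They are therefore workers, and $y_i(t)\ge\delta(N+t)\ge R$ for $t\le t_*$. At noncritical times, $\omega_t\le e^{-\sigma E_t/4}$. Critical times contribute at most $\epsilon C_1E_{t_*}$ to $\sum\omega_t$. By Lemma 3.2(b), the left sides of (3.8) at time $t_*+1$ are at most

$$(N+t_*+1)^{2/3}+C+C\epsilon C_1E_{t_*},$$

with $C$ independent of $\epsilon$. This closes the induction if $\epsilon$ is small and $N$ is large.

Hence $\liminf_tY_t/t>0$ with positive probability from one initial state. The transition probabilities are mutually equivalent, so the same holds from every state. By Borel–Cantelli, the increments (3.4) are almost surely $O(\log t)$. Since $|X_t|\ge|R_rX_t|$, the chain $(X_t)$ is explosive. ∎

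## 4 From counter machines to switching matrices

This section is deterministic.

### 4.1 A machine that halts from every configuration

A *stack machine* has finitely many control states and finitely many stacks, each holding an infinite sequence over a finite alphabet. The control state and the top symbols determine whether it halts. If it does not, they determine the next control state and, for each stack, a push, a pop or no action. The *height* of a stack is the number of pushes minus the number of pops so far.

The next lemma is a variant of the theorem of Hooper (1966). The use of nested simulations is his idea; see also Cassaigne et al. (2017). We give a proof because we need the statement about heights.

**Lemma 4.1.** *From a counter machine $\mathcal M$ one can compute a stack machine with the following properties. If $\mathcal M$ halts, the stack machine halts from every configuration. Otherwise it has an infinite run along which all heights are bounded below.*

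*Proof.* We use two stacks $S_+,S_-$ over $\{0,\#\}$, a stack of return addresses, two stacks holding counters in unary, and a record stack. The current instruction of $\mathcal M$ is part of the control state. There are four subroutines, each of bounded length whatever the stacks contain:

- *open* records the current instruction, pushes separators on the counter stacks, and starts a fresh simulation of $\mathcal M$ above them;
- *step* executes one instruction of $\mathcal M$ and records how to reverse it, or halts the stack machine if $\mathcal M$ halts;
- *undo* reverses *step*;
- *close* reverses *open*.

For $e\in\{+,-\}$, define the recursive procedure $P(e)$:

1. Push $\#$ on $S_{-e}$; *open*.
2. While the top of $S_e$ is $0$: pop $S_e$; *step*; call $P(-e)$; push $0$ on $S_{-e}$.
3. While the top of $S_{-e}$ is $0$: pop $S_{-e}$; *undo*; call $P(-e)$; push $0$ on $S_e$.
4. Pop $S_{-e}$; *close*; return.

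The main program repeats: call $P(+)$; push $0$ on $S_+$. The machine halts if a subroutine or a return finds a symbol of the wrong type. In particular, $P(e)$ can return only to a place where $P(e)$ is called.

The *size* of a call of $P(e)$ is the number of leading zeros of $S_e$, possibly infinite. Let $h\in\{1,2,\dots,\infty\}$ be the step at which $\mathcal M$ halts. A call of finite size $s<h$ makes inner calls of sizes $0,\dots,s-1,s-1,\dots,0$. By induction on $s$, it returns with the stacks and the simulation restored, and it pops no earlier symbol other than its $s$ zeros. If $h<\infty$, a call of size at least $h$ halts the machine in line 2.

If $h=\infty$, start the main program with $\#$ on top of $S_+$. The run is infinite and never pops an initial symbol.

Now let $h<\infty$, and suppose that some run is infinite. Every call made during the run has size below $h$ and has no net effect, so regard these calls as single idle steps. In the main loop and in the loop of line 2, successive calls increase in size, so neither loop can continue forever. Whenever the test in line 3 is made, $S_{-e}$ has at most $h$ leading zeros, so this loop ends too. Hence the run makes infinitely many returns, all to lines 2 or 3.

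Suppose $P(e)$ returns with $s$ leading zeros on $S_e$. Its caller $P(-e)$ pushes one more zero, and its line 3 then moves all leading zeros of $S_e$ to $S_{-e}$. Thus $s\le h$, and $P(-e)$ returns with at least $s+1$ leading zeros on $S_{-e}$. This cannot happen infinitely often. ∎

### 4.2 A piecewise linear recurrence

When a function is given as a minimum of finitely many linear or affine forms, we call these forms its *pieces*. Consider the recurrence

$$z_k=z_{k-m}+\phi_k(z_{k-m},\dots,z_{k-1}).\tag{4.1}$$

**Lemma 4.2.** *From $\mathcal M$ one can compute integers $m\ge3$, $n\ge3m$, $B\ge11$, an $n$-periodic set $\mathcal T\subset\mathbb Z$, and an $n$-periodic sequence $(\phi_k)$, each $\phi_k$ a minimum of finitely many rational linear forms of $\ell^1$-norm at most $1/10$, with the following properties.*

*(i) If $\mathcal M$ halts, no positive solution $(z_k)_{k\in\mathbb Z}$ of (4.1) satisfies $z_k\le z_{k-m}$ for all $k\in\mathcal T$.*

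*(ii) Otherwise there are $\eta>0$ and a sequence $(z_k^*)_{k>-m}$ in $[1,2]$ that solves (4.1) for $k\ge1$. For each $k\ge1$, one piece of $\phi_k$ is smaller than all others by at least $\eta$ along this solution, and $z_k^*\le z_{k-m}^*-\eta$ if $k\in\mathcal T$.*

*(iii) In case (ii), suppose that $z_k=z_k^*$ for $k\le0$, and that (4.1) holds for $1\le k\le k_1$ with additive errors at most $\epsilon(2B)^{-k}$. If $\epsilon$ is small, then $|z_k-z_k^*|\le C\epsilon$ for $k\le k_1$, uniformly in $k_1$.*

The proof combines the coding of stacks by real numbers (Moore, 1990; Siegelmann and Sontag, 1995) with the reversible simulation of Bennett (1973).

*Proof.* *Step 1: coding.* Take the machine of Lemma 4.1. Call a control state together with the top symbols a *rule*, and number the non-halting rules $1,\dots,b_1$. Add a stack, numbered 1, on which each step pushes the number of the rule used. Its top symbol then determines the control state. A halting rule pushes the forbidden symbol $b_1+1$ and does nothing else.

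Let there be $\nu$ stacks, with alphabets $\{1,\dots,b_i\}$, and put $B=10\max_ib_i+1$. Code a stack $s_0s_1\dots$ by $\sum_js_jB^{-j}\in[s_0,s_0+1/10]$. Pushing $s$ is the map $x\mapsto s+x/B$, and popping $s$ is $x\mapsto B(x-s)$.

For a vector $s$ of top symbols, let $\rho(s)$ be the symbol pushed on stack 1. The step acts on codes by an invertible affine map $f_{\rho(s)}$ determined by this symbol. Let $\Omega$ be the union of the cubes $s+[-1/4,1/4]^\nu$. On the cube of $s$, the first coordinate of $f_{\rho(s)}$ lies within $1/4$ of $\rho(s)$.

Put $\lambda_s(x)=|s|^2-2s^\top x$ and $\lambda'_\rho(x)=\rho^2-2\rho x_1$. Define, coordinate by coordinate,

$$f=\min_s\big(M\lambda_s+f_{\rho(s)}\big)-\min_sM\lambda_s,\qquad\tilde f=\min_\rho\big(M\lambda'_\rho+f_\rho^{-1}\big)-\min_\rho M\lambda'_\rho.$$

On the cube of $s$, the form $\lambda_s$ is smaller than all other $\lambda_{s'}$ by at least $1/2$. The same holds for $\lambda'_{\rho(s)}$ on the image of this cube. For a computable large $M$, all these minima are therefore attained at the intended index, with margin at least one. Thus $f=f_{\rho(s)}$ on the cube of $s$, and $\tilde f(f(x))=x$ on $\Omega$.

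*Step 2: rounds.* A *round* acts on $v=(x,w)\in\mathbb R^{2\nu}$. It first tests that $x\in\Omega$ and $\max_i|w_i|\le1$. It then performs, in order,

$$w\leftarrow w+f(x),\qquad x\leftarrow x-\tilde f(w),\qquad(x,w)\leftarrow(w,-2^{-j_0}x).$$

Since $\tilde f$ is Lipschitz, we can choose $j_0$ so that the result $(x',w')$ satisfies

$$x'=f(x)+w,\qquad|w'|\le|w|/(4B)\qquad\text{whenever }x\in\Omega.\tag{4.2}$$

The tests are finitely many inequalities $\chi\le0$, where $\chi$ is one of

$$\tfrac34-x_i,\qquad x_i-b_i-\tfrac14,\qquad\pm w_i-1,\qquad\min\big(x_i-s-\tfrac14,\ s+\tfrac34-x_i\big)\quad(1\le s<b_i).$$

At a coded configuration with $w=0$, they hold with a uniform margin, and the minimizing piece is unique with a uniform margin.

Suppose a two-sided orbit of rounds passes all tests. By (4.2), $w=0$ throughout, so $x$ follows $f$ inside $\Omega$. Give a real number the leading digit $s$ if it is within $1/4$ of a symbol $s$, continue with $B(x-s)$, and stop if there is no such symbol. Pushes and pops act correctly on these digit strings, and the strings are never empty along the orbit. Extending the strings at time zero arbitrarily gives a configuration from which the stack machine never halts. So no such orbit exists if $\mathcal M$ halts.

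*Step 3: small instructions.* We write a round as a sequence of instructions $v_i\leftarrow v_i+\chi(v)$, with $\chi$ a minimum of rational affine forms. Call such an instruction a *shear* if $\chi$ does not involve $v_i$.

A quarter turn of a coordinate plane is a product of three linear shears. Conjugating a shear by a half turn subtracts a minimum instead of adding it. To test $\chi\le0$, add $\chi$ to a coordinate that it does not involve, mark this instruction, and subtract $\chi$ again. The test is passed when the marked increment is nonpositive. A round thus consists of shears and halvings of a coordinate. Compute a bound $R\ge1$ on all coordinates occurring during a round started in $\Omega\times\{0\}$.

Split each shear into $L$ equal shears. Split each halving into the instructions $v_i\leftarrow v_i-v_i/j$ for $L<j\le2L$. The bound $R$ is unaffected, and all pieces now have coefficients $O(1/L)$.

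Introduce $m=2\nu+1$ registers, namely $z^{(0)}>0$ and $z^{(i)}=z^{(0)}(1+v_i/(3R))$. An instruction adds to $z^{(i)}$ a minimum of linear forms in the registers. For a computable large $L$, these forms have $\ell^1$-norm at most $1/10$. For each instruction, sweep once through all $m$ registers, adding zero to the others. The successive register values satisfy (4.1), with $n$ equal to $m$ times the number of instructions. Let $\mathcal T$ consist of the marked positions.

Step 2 now proves (i). For (ii), take $z^{(0)}=3/2$, $w=0$, and the codes $x_j^*$ of the infinite run of Lemma 4.1, started after its first step.

*Step 4: perturbations.* In (iii), $z^{(0)}$ stays within $C\epsilon$ of $3/2$. As long as $|x_j-x_j^*|\le1/10$ and $|w_j|\le1$, the error made in round $j$ is at most $C\epsilon(2B)^{-j}$. By (4.2), $|w_j|\le C\epsilon(2B)^{-j}$ and

$$x_{j+1}-x_{j+1}^*=\Lambda_j(x_j-x_j^*)+O\big(\epsilon(2B)^{-j}\big).$$

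Here $\Lambda_j$ is diagonal, with entry $B^{-1}$, $B$ or $1$ for a push, a pop or no action. Heights are bounded below, and they are at most $j+C$ at round $j$. Hence $\|\Lambda_{j'}\cdots\Lambda_{j+1}\|\le CB^j$ for all $j'>j$. The accumulated error is at most $C\epsilon\sum_j2^{-j}$. For small $\epsilon$, this closes the induction on $j$ and proves (iii). ∎

### 4.3 The switching matrix

Let $K=(2B)^4$. We use $n$ classes of workers, which are meant to lead in cyclic order. After phase $k$, the total time for which class $k$ has led is meant to be proportional to $K^kz_k$. This rapid growth makes the relative effect of the noise small enough for Lemma 4.2(iii).

For $q\in\mathbb R^n$, with indices and index intervals read modulo $n$, define

$$D_j(q)=K^mq_{j-m}+\phi_j(K^mq_{j-m},\dots,Kq_{j-1})-q_j,\qquad g_j(q)=\sum_{i\notin[j,j+m]}D_i(q).$$

Thus $D_j$ measures the failure of (4.1) at position $j$. The pieces of a sum are obtained by choosing one piece in each summand. No piece of $g_j$ involves $q_j$.

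The *workers of class $j$* are the pieces of $g_j$. The *guards* are the pieces of the functions

$$10(g_i+g_j)-\sum_kq_k\quad\big(j\notin\{i-1,i,i+1\}\big),\qquad K^mq_{j-m}-q_j\quad(j\in\mathcal T).\tag{4.3}$$

Every index $\iota\in\mathcal I$ is thus a linear form in $q$. If $\iota'$ is a worker of class $k$, let $G_{\iota\iota'}$ be the coefficient of $q_k$ in $\iota$. In the column of a guard, put zero on the diagonal, and elsewhere an integer exceeding the modulus of every entry in the worker columns.

**Proposition 4.3.** *The matrix $G$ is a switching matrix. It satisfies Condition S if $\mathcal M$ halts, and Condition E otherwise.*

*Proof.* *The matrix.* Only (G2) for workers needs checking. The coefficient of $q_k$ in any piece of $D_{k+m}$ is at least $0.9K^m$. Its coefficients in pieces of $D_k,\dots,D_{k+m-1}$ have total modulus at most $0.1K^m$. So its coefficient in a piece of $g_j$ is always at least $-0.1K^m$, and it is at least $0.8K^m$ unless $k\in[j-m,j]$. For $j\ne k$ we cannot have both $k\in[j-m,j]$ and $j\in[k-m,k]$, because $n>2m$. This proves (G2).

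*The halting case.* Suppose $p$ is a path of the kind excluded by Condition S, and let $q_j$ be the sum of its coordinates in class $j$. Then $g_j(q)\ge0$, the coordinate $q_j$ increases only when $g_j(q)=0$, and the functions (4.3) are nonnegative. For $s>0$, the set $\mathcal Z(s)=\{j:g_j(q(s))=0\}$ is therefore nonempty and of the form $\{j\}$ or $\{j,j+1\}$.

Near a time with $\mathcal Z=\{j,j+1\}$, only $q_j$ and $q_{j+1}$ move. Hence

$$g_{j+1}-g_j=D_j-D_{j+m+1}\tag{4.4}$$

is strictly decreasing there. So $\mathcal Z=\{j\}$ just before this time and $\mathcal Z=\{j+1\}$ just after it. Such times form a closed discrete subset of $(0,\infty)$.

While $\mathcal Z=\{j\}$, the function $g_{j+1}$ decreases at unit rate. Such a phase cannot last forever. Nor can it begin at time zero, where $g_{j+1}=0$. The phases can thus be numbered by $k\in\mathbb Z$, with class $k$ leading in phase $k$, and their end times $s_k$ tend to zero as $k\to-\infty$.

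Put $z_k=K^{-k}q_k(s_k)>0$ and

$$r_k=D_k(q(s_k))=K^k\big(z_{k-m}+\phi_k(z_{k-m},\dots,z_{k-1})-z_k\big).$$

At time $s_k$, the function $D_{k+m+1}$ has been constant since $s_{k+m+1-n}$. By (4.4), $r_k=r_{k-(n-m-1)}$. Since $r_k\to0$ as $k\to-\infty$, all $r_k$ vanish. So $(z_k)$ solves (4.1), and the second family in (4.3) gives $z_k\le z_{k-m}$ for $k\in\mathcal T$. This contradicts Lemma 4.2(i).

*The non-halting case: a reference path.* For $k>n$, define phase $k$ of the reference path as follows. We have $q_j=K^jz_j^*$ for $k-n<j<k$, while $q_k$ increases from $K^{k-n}z_{k-n}^*$ to $K^kz_k^*$. The phase has length at least $K^k/2$, and $\sum_jq_j\le3K^k$ throughout. During the phase:

- $D_i=0$ for $i\notin[k,k+m]$;
- $D_k$ equals the time remaining in the phase;
- $D_{k+m}$ is at least the time elapsed in the phase;
- $D_i\ge K^i(1-\frac15-2K^{-n})\ge K^k$ for $k<i<k+m$.

It follows that $g_k=0$, $g_{k+1}=D_k$ and $g_{k-1}=D_{k+m}$, while $g_j\ge K^k$ for all other $j$. The guards of the first family are therefore at least $2K^k$. For the second family, take $j\in(k-n,k]$. Then $q_j\le K^jz_j^*$ and $q_{j-m}\ge K^{j-m}z_{j-m}^*$, so the guard is at least $\eta K^{k-n}$.

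By Lemma 4.2(ii), all pieces of $g_k$ but one are at least $\eta K^{k-n}$ in phase $k$. These pieces decrease in phase $k-1$, are constant in phase $k$, and increase in phase $k+1$.

Let $\mathcal P_k$ be the part of the reference path between $q_k=K^k/2$ and $q_{k+1}=K^{k+1}/2$. The preceding bounds give $\eta_1>0$, independent of $k$, with the following property.

(∗∗) On $\mathcal P_k$, all forms in $\mathcal I$ are at least $\eta_1K^k$, except one worker of class $k$ and one worker of class $k+1$.

*The non-halting case: admissible sequences.* Choose $p^N$ supported on workers, with class sums equal to $N'$ times the initial point of $\mathcal P_{n+1}$. Here $N'$ is proportional to $N$, and $\min_\iota(Gp^N)_\iota=0$. Put $N_k=N'K^k$. Given an admissible sequence, let $q(t)$ be the class sums of $p(t)$. For $k>n$, let $t_k$ be the first time at which $q_k\ge N_k/2$, so that $t_{n+1}=0$.

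We prove the following by induction on $k$, for $N$ large and $t_k\le t_*$. Only workers occur before $t_k$. At time $t_k$ we have $q_j=N_jz_j$ for $k-n<j<k$, where $z_j=z_j^*$ for $j\le n$, and

$$r_j:=N_j\big(z_{j-m}+\phi_j(z_{j-m},\dots,z_{j-1})-z_j\big)\quad\text{satisfies}\quad|r_j|\le2KN_j^{3/4},\qquad1\le j<k.\tag{4.5}$$

This holds for $k=n+1$. Assume it for $k$. The errors in (4.1) are at most $2KN'^{-1/4}(2B)^{-j}$. By Lemma 4.2(iii), $z_j-z_j^*=o(1)$ as $N\to\infty$, uniformly in $j<k$ and in $k$.

Consider a time $t\in[t_k,t_{k+1}]$, with $t\le t_*$, such that only classes $k$ and $k+1$ have occurred in $[t_k,t)$. Put

$$\alpha=D_k(q(t)),\qquad\beta=q_{k+1}(t)-q_{k+1}(t_k),\qquad\bar r=\sum_{k+m+1-n<j<k}r_j.$$

By (4.5), $|\bar r|\le KN_k^{3/4}$. Moreover,

$$g_{k+1}=\bar r+\alpha,\qquad g_k\ge\bar r+r_{k+m+1-n}+\beta.\tag{4.6}$$

As long as $q_k\le3N_k$, we have $N_k/2\le N+t\le N_{k+1}$, and so $E_t\le KN_k^{3/4}$. Admissibility and (4.6) then give $\alpha\ge-2KN_k^{3/4}$. This implies $q_k\le(2+o(1))N_k$, so the bound $q_k\le3N_k$ persists.

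When class $k+1$ is chosen, admissibility gives $g_{k+1}\le E_t$, and hence $\alpha\le2KN_k^{3/4}$. Since $\alpha$ is nonincreasing in $t$,

$$\beta=0\quad\text{or}\quad|\alpha|\le2KN_k^{3/4}.$$

Thus $q(t)$ is within $o(N_k)$ of $N'\mathcal P_k$. By (∗∗), all forms except the two exceptional workers exceed $\eta_1N_k/2>2E_t$. So $J_t$ is one of these two workers, and the argument continues with $t+1$. At time $t_{k+1}$ we have $\beta>0$. Defining $z_k=q_k(t_{k+1})/N_k$ gives $r_k=\alpha$, which satisfies (4.5). This completes the induction.

At a critical time in $[t_k,t_{k+1})$, both $g_k$ and $g_{k+1}$ are at most $2E_t$. By (4.6), $|\alpha|+\beta\le CN_k^{3/4}$. Since $\beta-\alpha$ increases by one at each step, these times lie in a single interval of length at most $CN_k^{3/4}$. The $N_k$ grow geometrically, so Condition E follows. ∎

The maps $\mathcal M\mapsto G\mapsto\mathbf A(G)$ are effective. Propositions 3.4, 3.5 and 4.3 therefore prove Theorem 2.2.

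## 5 Concluding remarks

The Gaussian assumption behind the SRE representation (1.2) is more than a convenience. Among the laws in Condition F, it is exactly the assumption under which (1.1) has a computable homogeneous stationarity criterion. For every other such law, any decidable sufficient condition for stationarity must miss some geometrically ergodic models.

The result has limits. The dimension grows with the machine, and the coefficient matrices are highly structured. We prove nothing about a fixed dimension, generic coefficients, or the Diagonal BEKK-ARCH model. The proof uses the symmetric square root and does not cover the Cholesky factor. It also uses independence of the components: spherical Student innovations are Gaussian scale mixtures and retain an SRE representation.

Finally, Theorem 2.2 does not exclude a criterion of the form $\inf_n\gamma_n(\mathbf A)<0$, with computable $\gamma_n$ but no computable rate of convergence. Whether strict stationarity has such a one-sided characterization remains open.

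## A Appendix: results quoted from the literature

**(A1)** (Rudelson and Vershynin, 2015, Theorem 1.2.) If $Z$ has independent components with densities bounded by $C$, and $|u|=1$, then $u^\top Z$ has a density bounded by $\sqrt2\,C$.

**(A2)** (Pedersen and Wintenberger, 2018, Theorem 2.1; Bougerol and Picard, 1992b, Theorem 2.5.) The chain (1.2) is geometrically ergodic if $\gamma<0$. Conversely, consider an i.i.d. SRE whose coefficients have finite $\log^+$ moments and which has no proper invariant affine subspace. It has a nonanticipative stationary solution only if $\gamma<0$. This applies to (1.2), because $Q_t$ has a density and is independent of $M_t$.

**(A3)** (Gerencsér et al., 2008, Theorem 1.1.) For i.i.d. block triangular matrices with a finite $\log^+$ moment, the top Lyapunov exponent is the largest of the top exponents of the diagonal blocks.

**(A4)** (Meyn and Tweedie, 2009, Theorem 15.0.1.) Let $P$ be an irreducible aperiodic kernel. Suppose $PV\le\lambda V+C\mathbf 1_{\mathcal K}$ for a finite function $V\ge1$, some $\lambda<1$ and a small set $\mathcal K$. Then $P$ has an invariant probability $\mu$, and $\|P^t(x,\cdot)-\mu\|_{TV}\le C'V(x)\rho^t$ for some $C'<\infty$ and $\rho<1$.
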